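\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\reals}{\mathbb{R}}

\title{Model-Free Risk-Sensitive Reinforcement Learning\\ at the Minimax Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a model-free rule that learns the free-energy (recursive entropic risk) values of a discounted Markov decision process, together with a near-optimal policy, for arbitrary transitions and bounded rewards. We also determine how many samples this task requires. With horizon $H$, inverse temperature $\beta$ and deterministic rewards, a small accuracy $\varepsilon$ costs on the order of $H e^{|\beta|(H-1)}\min\{H,1/|\beta|\}^2/\varepsilon^2$ samples per state-action pair, times a confidence logarithm. The rule attains this rate up to logarithmic factors. For non-adaptive sampling, planning in the empirical model matches our lower bound up to an absolute constant. This closes the horizon gap between the best known bounds, improving both of them. The proofs convert sampling error into a small change of temperature.
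\end{abstract}

\section{Introduction}\label{sec:introduction}

An agent that guards against rare outcomes has to see those outcomes before it can price them. Risk-sensitivity therefore has a cost in data. This paper determines that cost for the free energy, and shows that an agent can pay essentially no more without storing a model of its environment.

The free energy of a random value $X$ at inverse temperature $\beta\in\reals$ is the certainty-equivalent of exponential utility \citep{howard1972}:
\begin{equation}\label{eq:free-energy}
 F_\beta(X)=\frac1\beta\log\E\, e^{\beta X}=u_\beta^{-1}\bigl(\E\,u_\beta(X)\bigr),
 \qquad u_\beta(x)=\frac{e^{\beta x}-1}{\beta},\quad u_0(x)=x.
\end{equation}
Negative $\beta$ expresses aversion to risk and positive $\beta$ a taste for it. In a Markov decision process (MDP) with discount factor $\gamma$ and horizon $H=1/(1-\gamma)$, applying \eqref{eq:free-energy} to every transition gives
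\begin{equation}\label{eq:bellman}
 Q^*_\beta(s,a)=F_\beta\bigl(R+\gamma V^*_\beta(s')\bigr),\qquad V^*_\beta(s)=\max_a Q^*_\beta(s,a),
\end{equation}
where $R$ and $s'$ are the random reward and next state that follow $(s,a)$.

The logarithm in \eqref{eq:free-energy} obstructs ordinary temporal-difference learning \citep{mihatsch2002}. \citet{deletang2021} proposed moving an estimate $v$ towards a sampled target $x$ by
\begin{equation}\label{eq:sigmoid}
 v\leftarrow v+2\alpha\,\sigma_\beta(x-v)\,(x-v),\qquad \sigma_\beta(y)=\frac1{1+e^{-\beta y}}.
\end{equation}
Their main result is that, for Gaussian targets, the free energy is the unique and stable equilibrium of the expected update. For other targets the rule is generally biased, and they left its convergence in discrete time open. The bias can be removed by using exponentiated targets \citep{borkar2002,fei2021} or the Itakura--Saito loss \citep{murray2022,udovichenko2025}. For \eqref{eq:bellman} with $\beta<0$, \citet{thoppe2026} proved almost sure convergence of two model-free algorithms. For one of them they obtained an error $O(n^{-c})$ after $n$ samples, for any $c<1/2$.

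The sharpest sample bounds so far are for model-based learning. \citet{mortensen2025} showed that the cost must grow exponentially in $|\beta|H$. \citet{bahrami2026} matched the exponent, leaving a gap of $H^2$ for learning values and of $H^2\min\{S,H^2\}$ for learning policies, where $S$ is the number of states. Tight bounds are known for undiscounted episodic problems \citep{essakine2026}. There the exponentiated Bellman equation of a policy is linear, a property that discounting destroys.

\paragraph{Contributions.}
We show that the cost per state-action pair is the quantity $N$ of \eqref{eq:N} below. For deterministic rewards and $|\beta|H\ge1$ it reads
\[
 N=\frac{H\,e^{|\beta|\gamma H}}{\beta^2\varepsilon^2}.
\]
In this regime, for small $\varepsilon$ and without logarithms, the comparison is as follows. (The risk parameter of the two cited papers is $-\gamma\beta$ in our notation.)
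\begin{center}
\begin{tabular}{llcc}
\toprule
Source & Type of bound & Values & Policies\\
\midrule
\citet{bahrami2026} & upper, model-based & $HN$ & $HN\min\{S,H^2\}$\\
\citet{mortensen2025} & lower & $N/H$ & $N/H$\\
\midrule
Theorem~\ref{thm:main} & upper, model-free & $N$ & $N$\\
Theorem~\ref{thm:lower} & lower & $N$ & $N$\\
Theorem~\ref{thm:plugin} & upper, model-based & $N$ & $N$\\
\bottomrule
\end{tabular}
\end{center}
All three theorems hold for every real $\beta$. The upper bounds rest on two facts. A small change of $\beta$ absorbs the variance-dependent part of the sampling error (Lemma~\ref{lem:bracket}). And the value of a whole MDP reacts to such a change no more than a single lottery on $\{0,H\}$ does (Lemma~\ref{lem:mdp}). We also prove the inequality conjectured by \citet{deletang2021} and deduce that \eqref{eq:sigmoid} converges for Gaussian targets (Proposition~\ref{prop:gauss}).

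\section{Analysis of the Learning Rule}\label{sec:analysis}

Consider an MDP with $S$ states, $A$ actions and $\gamma\in[\frac12,1)$. The learner may query any pair $(s,a)$ and receives an independent draw of $(R,s')$ from its unknown joint law. Rewards lie in $[0,1]$, and the reward of each pair is confined to some interval of known length $w\in[0,1]$. Thus $w=0$ means deterministic rewards, and $w=1$ is no restriction. Fix $\beta\in\reals$ and put
\begin{equation}\label{eq:N}
 \Lambda=w+\gamma H,\qquad M=e^{|\beta|\Lambda},\qquad h=\min\{H,1/|\beta|\},\qquad N=\frac{HMh^2}{\varepsilon^2}.
\end{equation}
Note that $H/2\le\Lambda\le H$. Call a random variable \emph{admissible} if it is confined to a subinterval of $[0,H]$ of length at most $\Lambda$. For every table $v\in[0,H]^S$, the target $R+\gamma v(s')$ is admissible.

For $\theta\in\reals$ let $T_\theta v(s,a)=F_\theta(R+\gamma v(s'))$. Setting $a=\pi(s)$ for a deterministic stationary policy $\pi$, or maximizing over $a$, gives a monotone operator $T$ on $\reals^S$ with $T(v+c)=Tv+\gamma c$ for constants $c$. Such an operator is a $\gamma$-contraction. We denote the fixed points by $V^\pi_\theta$ and $V^*_\theta=\max_\pi V^\pi_\theta$; they lie in $[0,H]^S$. Iterating $T$ shows that its fixed point $V$ satisfies
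\begin{equation}\label{eq:comparison}
 v\le Tv+\zeta\ \Rightarrow\ v\le V+H\zeta,\qquad\qquad v\ge Tv-\zeta\ \Rightarrow\ v\ge V-H\zeta.
\end{equation}
Throughout, $C$ is a sufficiently large absolute constant, and $\lesssim$ hides an absolute constant.

\paragraph{The rule.}
The learner keeps a value table $v$, its previous version $v^-$, a policy $\pi$, and a table $z(s,a)$ of estimated utilities. It starts from $v=0$ and any $\pi$. Given an accuracy $\varepsilon\in(0,h]$ and a failure probability $\delta\in(0,1)$, let
\[
 K=\lceil\log_2(H/\varepsilon)\rceil+1,\qquad \iota=\log(136\,SAHK/\delta).
\]
There is one phase for each $\Delta=H,H/2,\dots,H/2^{K-1}$, with parameters
\[
 \eta=\min\{\Delta,h\},\quad \tau=\frac{\Delta}{16H},\quad \kappa=\frac{\eta}{16Hh},\quad \theta=\beta-\kappa,\quad
 \ell=\Bigl\lceil\frac\eta\tau\Bigr\rceil,\quad m=\Bigl\lceil C\iota\Bigl(\ell+\frac{Mh^2}{\eta^2}\Bigr)\Bigr\rceil.
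\]
A phase consists of $\lceil16H/\ell\rceil$ blocks, and a block consists of steps $j=0,\dots,\ell-1$. Writing $\widehat\E_n$ for an average over $n$ fresh queries of $(s,a)$, step $j$ does the following.
\begin{enumerate}
\item \emph{Estimate.} For every pair $(s,a)$, set
\begin{equation}\label{eq:rule}
 z(s,a)\leftarrow
 \begin{cases}
 \widehat\E_{\ell m}\bigl[u_\theta(R+\gamma v(s'))\bigr] & \text{if }j=0,\\[2pt]
 z(s,a)+\widehat\E_m\bigl[u_\theta(R+\gamma v(s'))-u_\theta(R+\gamma v^-(s'))\bigr] & \text{if }j\ge1.
 \end{cases}
\end{equation}
\item \emph{Raise.} Set $v^-\leftarrow v$. At every state with $\max_a z(s,a)\ge u_\theta(v(s)+2\tau)$, let $\pi(s)$ be a maximizing action and set $v(s)\leftarrow\min\{v(s)+\tau,H\}$.
\end{enumerate}
After the last phase, the learner applies the case $j=0$ of \eqref{eq:rule} once more and returns $\pi$ and $\widehat Q=u_\theta^{-1}(z)$.

Each sample is used once and then discarded, so the rule stores $O(SA)$ numbers. Certifying a policy by increasing values comes from \citet{sidford2018}. Combining small raises with recursively estimated differences comes from \citet{jin2024}. Those risk-neutral methods estimate variances and subtract a confidence penalty. Here the learner is simply a little more risk-averse than required, and $\theta$ approaches $\beta$ as the phases advance.

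\begin{theorem}\label{thm:main}
For every $\beta\in\reals$, $\varepsilon\in(0,h]$ and $\delta\in(0,1)$, with probability at least $1-\delta$ the output satisfies
\begin{equation}\label{eq:goal}
 \|\widehat Q-Q^*_\beta\|_\infty\le\varepsilon\qquad\text{and}\qquad V^\pi_\beta\ge V^*_\beta-\varepsilon.
\end{equation}
The number of queries per state-action pair is $\lesssim\iota\,\bigl(N+KH(M+H)\bigr)\lesssim\iota K\,(N+H^2)$.
\end{theorem}

The term $H^2$ is at most $N$ whenever $\varepsilon\le h\sqrt{M/H}$. This covers all $\varepsilon\le h$ once $|\beta|\Lambda\ge\log H$, and hence for every fixed $\beta\ne0$ and all long horizons.

The proof takes four lemmas. All inverse temperatures will lie in $I=[\beta-\frac1H,\beta+\frac1H]$. Since $H/h=\max\{1,|\beta|H\}$, every $\theta\in I$ satisfies
\begin{equation}\label{eq:I}
 |\theta|\le\frac2h,\qquad \max\{1,|\theta|H\}\ge\frac{H}{2h},\qquad e^{|\theta|\Lambda}\le eM.
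\end{equation}
We measure the noise in a target by the normalized standard deviation
\[
 D_\theta(X)=\frac{\sqrt{\mathbf{Var}[u_\theta(X)]}}{\E\,e^{\theta X}}.
\]
The first lemma shows that a noisy target has a free energy that is sensitive to temperature. Its lower bound is a comparison of relative entropy with the $\chi^2$-divergence under a bounded likelihood ratio, of the kind studied by \citet{sason2016}.

\begin{lemma}\label{lem:slope}
Let $\theta\in I$. If $X\in[0,H]$, then $0\le\partial_\theta F_\theta(X)\le2Hh$. If $X$ is admissible, then also
\[
 \partial_\theta F_\theta(X)\ge\frac{H}{8e\,hM}\,D_\theta(X)^2.
\]
\end{lemma}

\begin{proof}
Let $\Gamma(\theta)=\log\E e^{\theta X}$. The derivatives $\Gamma'\in[0,H]$ and $\Gamma''\in[0,H^2/4]$ are the mean and variance of $X$ under a tilted law. From $F_\theta=\int_0^1\Gamma'(y\theta)\,dy$ we see that $F_\theta$ is smooth in $\theta$ and that $0\le\partial_\theta F_\theta\le H^2/8$. By continuity we may assume $\theta\ne0$. Then $\partial_\theta F_\theta=(\Gamma'(\theta)-F_\theta)/\theta\le H/|\theta|$. Hence $\partial_\theta F_\theta\le H^2/\max\{1,|\theta|H\}\le 2Hh$ by \eqref{eq:I}.

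For admissible $X$, put $W=e^{\theta(X-F_\theta)}$ and $L=|\theta|\Lambda$. Then $\E W=1$, $W\le e^L$, and
\[
 \theta^2\,\partial_\theta F_\theta=\E[W\log W-W+1],\qquad \theta^2D_\theta^2=\E(W-1)^2.
\]
By Taylor's formula, $W\log W-W+1=(W-1)^2\int_0^1\frac{1-y}{1+y(W-1)}\,dy$. The integral decreases in $W$, so it is at least its value at $e^L$, which is
\[
 e^{-L}\,\frac{L-1+e^{-L}}{(1-e^{-L})^2}\ \ge\ e^{-L}\,\frac{L}{2(1-e^{-L})}\ \ge\ \frac{\max\{1,L\}}{2e^{L}}.
\]
Here we used $L-1+e^{-L}=\int_0^L(1-e^{-y})\,dy\ge\frac L2(1-e^{-L})$, which follows from concavity of the integrand. Finally, $\Lambda\ge H/2$ and \eqref{eq:I} give $\max\{1,L\}\ge H/(4h)$ and $e^L\le eM$.
\end{proof}

Applying the upper bound at every transition of an MDP and using \eqref{eq:comparison} would lose a factor $H$. The next lemma shows that nothing is lost. It takes over the role that the law of total variance plays in the risk-neutral theory \citep{azar2013}.

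\begin{lemma}\label{lem:mdp}
Let $\theta<\theta'$ be in $I$. For every policy $\pi$,
\[
 0\le V^\pi_{\theta'}-V^\pi_\theta\le2Hh\,(\theta'-\theta),
\]
and the same bounds hold for $V^*$ and for $Q^*$.
\end{lemma}

\begin{proof}
The lower bounds follow from $T_\theta\le T_{\theta'}$. For the upper bounds, define an increasing bijection $\psi$ of $[0,H]$ by
\begin{equation}\label{eq:psi}
 u_{\theta'}(\psi(x))=c\,u_\theta(x),\qquad c=u_{\theta'}(H)/u_\theta(H).
\end{equation}
Taking expectations in \eqref{eq:psi} gives, for every $X\in[0,H]$,
\begin{equation}\label{eq:conjugate}
 F_{\theta'}(\psi(X))=\psi(F_\theta(X)).
\end{equation}
Each $x\in[0,H]$ equals $F_\theta(Y)$ for some lottery $Y$ on $\{0,H\}$. As $\psi(Y)=Y$, we get $\psi(x)=F_{\theta'}(Y)$, and Lemma~\ref{lem:slope} yields
\begin{equation}\label{eq:psi-bounds}
 x\le\psi(x)\le x+2Hh\,(\theta'-\theta).
\end{equation}

Next, $\psi$ is concave. Differentiating \eqref{eq:psi} gives $\psi'=c\,e^{\theta x-\theta'\psi}$. Using $e^{\theta'\psi}=1+\theta'c\,u_\theta(x)$, we find
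\[
 \psi''=\psi'\,(\theta-\theta'\psi')=\psi'\,e^{-\theta'\psi}\,(\theta-\theta'c).
\]
So $\psi''$ has constant sign. It cannot be positive, because $\psi(x)\ge x$ with equality at both endpoints.

For $R\in[0,1]$ and $x\in[0,H]$, the number $R+\gamma x$ is a convex combination of $HR$ and $x$. Therefore
\[
 \psi(R+\gamma x)\ge(1-\gamma)\,\psi(HR)+\gamma\,\psi(x)\ge R+\gamma\,\psi(x).
\]
Together with \eqref{eq:conjugate}, this gives $T_{\theta'}(\psi(v))\le\psi(T_\theta v)$ for all $v\in[0,H]^S$. Take $v=V^\pi_\theta$ or $v=V^*_\theta$. By \eqref{eq:comparison} with $\zeta=0$, we obtain $V^\pi_{\theta'}\le\psi(V^\pi_\theta)$ and $V^*_{\theta'}\le\psi(V^*_\theta)$. Then also $Q^*_{\theta'}\le T_{\theta'}(\psi(V^*_\theta))\le\psi(Q^*_\theta)$. Now apply \eqref{eq:psi-bounds}.
\end{proof}

We now trade sampling error for temperature. We use Bernstein's inequality in its martingale form \citep{freedman1975}: if martingale differences are bounded by $B$ in absolute value, and their conditional variances sum to at most a constant $\Sigma$, then their sum is at most $\sqrt{2\Sigma\iota}+B\iota$ in absolute value with probability at least $1-2e^{-\iota}$, for any $\iota>0$.

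\begin{lemma}\label{lem:bracket}
Let $\eta,\zeta\in(0,h]$, $\kappa=\eta/(16Hh)$ and $|\theta-\beta|\le\kappa$. Let $X$ be admissible. If a number $z$ satisfies
\begin{equation}\label{eq:accurate}
 \frac{|z-\E\,u_\theta(X)|}{\E\,e^{\theta X}}\le\frac1{60}\Bigl(D_\theta(X)\sqrt{\frac{\eta\zeta}{Mh^2}}+\zeta\Bigr),
\end{equation}
then $z$ lies in the range of $u_\theta$ and
\[
 F_{\theta-\kappa}(X)-\zeta\le u_\theta^{-1}(z)\le F_{\theta+\kappa}(X)+\zeta.
\]
Moreover, for any $\iota>0$, the mean of $n\ge C\iota Mh^2/(\eta\zeta)$ independent copies of $u_\theta(X)$ satisfies \eqref{eq:accurate} with probability at least $1-2e^{-\iota}$.
\end{lemma}

\begin{proof}
We have $\kappa H\le1/16$, so $[\theta-\kappa,\theta+\kappa]\subset I$. With $X'$ an independent copy of $X$,
\[
 D_t^2=\frac{\E\bigl(\int_{X'}^Xe^{tx}\,dx\bigr)^2}{2\,(\E e^{tX})^2}.
\]
For $|t-\theta|\le\kappa$ and $x\in[0,H]$, the numbers $e^{tx}$ and $e^{\theta x}$ agree up to a factor $e^{1/16}$. Hence $D_t^2\ge e^{-1/4}D_\theta^2$. Integrating the lower bound of Lemma~\ref{lem:slope} and using $128\,e^{5/4}<22^2$ gives
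\begin{equation}\label{eq:gap}
 \min\{F_{\theta+\kappa}-F_\theta,\ F_\theta-F_{\theta-\kappa}\}\ \ge\ g:=\frac{\eta\,D_\theta^2}{22^2\,Mh^2}.
\end{equation}
The upper bound of that lemma then gives $g\le2Hh\kappa\le h/8$.

Let $y=(z-\E u_\theta(X))/\E e^{\theta X}$. By \eqref{eq:accurate},
\[
 |y|\le\frac{22\sqrt{g\zeta}+\zeta}{60}\le\frac{g+\zeta}{5}\le\frac h4.
\]
So $|\theta y|\le\frac12$ by \eqref{eq:I}. Thus $u_\theta^{-1}(y)$ exists, and $|u_\theta^{-1}(y)|\le2|y|\le g+\zeta$. The identity $u_\theta(F+x)=u_\theta(F)+e^{\theta F}u_\theta(x)$ shows that $z=u_\theta\bigl(F_\theta+u_\theta^{-1}(y)\bigr)$. The first claim now follows from \eqref{eq:gap}.

For the second claim, \eqref{eq:I} gives
\[
 \frac{|u_\theta(X)-\E u_\theta(X)|}{\E e^{\theta X}}=|u_\theta(X-F_\theta)|\le\min\{H,1/|\theta|\}\,e^{|\theta|\Lambda}\le2e\,hM.
\]
By Bernstein's inequality, with probability at least $1-2e^{-\iota}$ the sample mean has
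\begin{equation}\label{eq:iid}
 |y|\le D_\theta\sqrt{2\iota/n}+2e\,hM\iota/n.
\end{equation}
Since $\iota/n\le\eta\zeta/(CMh^2)$ and $\eta\le h$, this implies \eqref{eq:accurate}.
\end{proof}

The last lemma shows that the cheap corrections in \eqref{eq:rule} keep the estimate this accurate for a whole block.

\begin{lemma}\label{lem:block}
Fix a step of the rule and a pair $(s,a)$. With probability at least $1-4e^{-\iota}$, immediately after the update \eqref{eq:rule} the number $z(s,a)$ lies in the range of $u_\theta$ and
\begin{equation}\label{eq:good}
 T_{\beta-2\kappa}v(s,a)-\tau\ \le\ u_\theta^{-1}(z(s,a))\ \le\ T_\beta v(s,a)+\tau.
\end{equation}
\end{lemma}

\begin{proof}
Put $\zeta=\eta/\ell\le\min\{\tau,h\}$ and $n=\ell m$. By Lemma~\ref{lem:bracket}, it suffices to verify \eqref{eq:accurate}. In this proof the constants hidden by $\lesssim$ do not depend on $C$.

Condition on the history before the block, and let $j$ be the index of the step. For $i\le j$, let $v_i$ be the table used in the estimate of step $i$, and let $z_i$ be that estimate at $(s,a)$. Then $v_0$ is fixed, and $v_i$ is determined before the queries of step $i$. Put
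\[
 X_i=R+\gamma v_i(s'),\qquad Z_i=\E e^{\theta X_i},\qquad D_i=D_\theta(X_i),
\]
where expectations and $L^2$ norms are taken over a generic draw $(R,s')$ only.

We have $(\ell-1)\tau\le\eta$, and hence $\tau\le2\zeta$ if $\ell\ge2$. So, whatever the samples,
\[
 0\le X_i-X_{i-1}\le2\zeta,\qquad 0\le X_j-X_0\le\eta.
\]
As $|\theta|\eta\le2$, the function $e^{\theta x}$ varies by at most a factor $e^2$ on $[X_0,X_j]$. It follows that $Z_0\lesssim Z_j$ and
\begin{equation}\label{eq:increments}
 0\le u_\theta(X_i)-u_\theta(X_{i-1})\lesssim\zeta\,e^{\theta X_0},\qquad 0\le u_\theta(X_j)-u_\theta(X_0)\lesssim\eta\,e^{\theta X_j}.
\end{equation}
By \eqref{eq:I} we also have
\begin{equation}\label{eq:moments}
 e^{\theta X_i}\le eMZ_i,\qquad \|e^{\theta X_i}\|_2=Z_i\sqrt{1+\theta^2D_i^2}\le Z_i\,(1+2D_i/h).
\end{equation}

The error $z_j-\E u_\theta(X_j)$ is the sum of the initial error $z_0-\E u_\theta(X_0)$ and of $jm$ martingale differences, one for each later query. The initial error is controlled by \eqref{eq:iid}. By \eqref{eq:increments} and \eqref{eq:moments}, the martingale differences satisfy the hypotheses of Bernstein's inequality with
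\[
 B\lesssim\frac{\zeta MZ_0}{m}=\frac{\eta MZ_0}{n},\qquad
 \Sigma\lesssim\frac{\ell\zeta^2Z_0^2\,(1+D_0/h)^2}{m}\le\frac{Z_0^2\,(\eta+D_0)^2}{n}.
\]
Thus, with probability at least $1-4e^{-\iota}$,
\[
 |z_j-\E u_\theta(X_j)|\lesssim Z_0\Bigl((D_0+\eta)\sqrt{\iota/n}+hM\iota/n\Bigr).
\]
We may replace the index $0$ by $j$ on the right. Indeed, the triangle inequality for standard deviations, with \eqref{eq:increments} and \eqref{eq:moments}, gives
\[
 Z_0D_0\le Z_jD_j+\|u_\theta(X_j)-u_\theta(X_0)\|_2\lesssim Z_j\,(D_j+\eta).
\]
Finally, the choice of $m$ means that $n\ge C\iota\,\bigl(\ell^2+Mh^2/(\eta\zeta)\bigr)$. Hence
\[
 \sqrt{\frac\iota n}\le\sqrt{\frac{\eta\zeta}{CMh^2}},\qquad \eta\sqrt{\frac\iota n}\le\frac{\zeta}{\sqrt C},\qquad \frac{hM\iota}{n}\le\frac\zeta C,
\]
and \eqref{eq:accurate} follows for large $C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\ell\le17H$, a phase has between $16H$ and $33H$ steps. Including the final estimate, there are at most $34HK$ steps in all. By Lemma~\ref{lem:block}, with probability at least $1-\delta$ the bounds \eqref{eq:good} hold at all steps and all pairs. We work on this event.

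\emph{The table is a lower bound on the value of the policy.} We claim that $v(s)\le T_\beta v(s,\pi(s))$ holds for all $s$ at all times. This is true for $v=0$. If a state passes the test with action $a$, then \eqref{eq:good} gives $v(s)+\tau\le T_\beta v(s,a)\le H$. So the state is raised by exactly $\tau$, and its new value is at most $T_\beta v(s,a)$ evaluated at the old table. Raising $v$ can only increase $T_\beta v$, so the claim persists at every state. By \eqref{eq:comparison}, $v\le V^\pi_\beta\le V^*_\beta$ throughout.

\emph{Each phase halves the error.} Suppose that $V^*_\beta-v\le\Delta$ at the start of a phase, as is the case for the first one. Let $\underline V=V^*_{\beta-2\kappa}$. Since $4Hh\kappa\le\Delta/4$, Lemma~\ref{lem:mdp} gives
\begin{equation}\label{eq:shift}
 0\le V^*_\beta-\underline V\le\Delta/4,\qquad 0\le Q^*_\beta-Q^*_{\beta-2\kappa}\le\Delta/4.
\end{equation}
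We show by induction that, after $t$ steps of the phase,
\[
 \underline V-v\le G_t:=\max\{\Delta-t\tau,\ \Delta/4\}.
\]
This holds for $t=0$. At a state raised in step $t+1$, the difference drops to at most $G_t-\tau\le G_{t+1}$. At any other state the test failed, so \eqref{eq:good} gives $\max_aT_{\beta-2\kappa}v(s,a)\le v(s)+3\tau$. Therefore
\[
 \underline V(s)=\max_aT_{\beta-2\kappa}\underline V(s,a)\le v(s)+3\tau+\gamma G_t\le v(s)+G_t-\tau,
\]
because $(1-\gamma)G_t\ge\Delta/(4H)=4\tau$. This completes the induction. At the end of the phase we have $\underline V-v\le\Delta/4$, and so $V^*_\beta-v\le\Delta/2$ by \eqref{eq:shift}.

\emph{The output.} In the last phase $\varepsilon/2<\Delta\le\varepsilon$. Hence $V^\pi_\beta\ge v\ge V^*_\beta-\varepsilon$. By \eqref{eq:good}, \eqref{eq:shift} and $\underline V-\Delta/4\le v\le V^*_\beta$,
\[
 Q^*_\beta-\Delta/2-\tau\ \le\ T_{\beta-2\kappa}v-\tau\ \le\ \widehat Q\ \le\ T_\beta v+\tau\ \le\ Q^*_\beta+\tau.
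\]
This proves \eqref{eq:goal}.

\emph{The number of queries.} A block uses at most $2\ell m$ queries per pair. So a phase uses at most $66Hm\lesssim\iota H\,(H+M+Mh^2/\Delta^2)$, and the final estimate uses fewer than the last phase. Summing over the $K$ values of $\Delta$ gives $\lesssim\iota\,(N+KH(M+H))$. Lastly, $HM\le N$ because $\varepsilon\le h$.
\end{proof}

\section{Additional Properties}\label{sec:properties}

This section shows that $N$ cannot be improved and identifies the logarithm that accompanies it. It then returns to the sigmoidal rule \eqref{eq:sigmoid}.

\paragraph{Optimality.}
We use the familiar scheme of perturbing one pair at a time \citep{azar2013,mortensen2025}. In the hard instances the agent waits in place for an event of probability $O(1/(HM))$ per step. Waiting lets such a rare event move the value by an amount of order $h$, and this accounts for the factor $H$ in $N$.

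\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $\beta\in\reals$, $w\in[0,1]$, $\gamma\in[\frac12,1)$, $S,A\ge2$, $\varepsilon\le h/100$ and $\delta\le1/4$. Fix either of the two goals in \eqref{eq:goal}, and suppose that a learner achieves it with probability at least $1-\delta$ in every MDP with these parameters. Then in some such MDP its expected number of queries is at least $c\,SAN\log(1/\delta)$. If the number of queries of each pair is fixed in advance, their total is at least $c\,SAN\log(SA/\delta)$.
\end{theorem}

\begin{proof}
Put $b=|\beta|$, and first let $\beta\ge0$. State $0$ is absorbing with reward $1$, so its value is $H$. At any other state, an action of \emph{level} $x\in[h/8,h/4]$ pays $w$ and moves to state $0$ with probability
\[
 p(x)=\frac{u_b(x/H)}{u_b(\Lambda-\gamma x)}.
\]
Otherwise it pays $0$ and stays in place.

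Note that $\Lambda-\gamma x\ge h/4$ and $bh\le1$. Since $u_b(y)/y$ is nondecreasing, $p(x)\le1/H\le1/2$. From $u_b(y)=\int_0^ye^{bt}\,dt$, the numerator of $p$ is at most $\frac{h}{4H}e^{1/8}$, and the denominator is at least $\frac h4Me^{-1/2}$. Also $u_b'(y)/u_b(y)=b+1/u_b(y)\le b+1/y$ for $y>0$. Consequently
\begin{equation}\label{eq:p}
 p(x)\le\frac2{HM},\qquad 0\le(\log p)'(x)\le b+\frac1x+\frac1{\Lambda-\gamma x}\le\frac{13}h.
\end{equation}
Always playing an action of level $x$ has value $x$, because $x$ solves the Bellman equation:
\[
 \gamma x+u_b^{-1}\bigl(p(x)\,u_b(\Lambda-\gamma x)\bigr)=\gamma x+x/H=x.
\]
For $\beta<0$, replace every reward $R$ by $1-R$. As $F_\beta(H-X)=H-F_b(X)$, the value of level $x$ becomes $H-x$. In either case $6\varepsilon\le h/8$, so there are three levels whose values have the form $y$, $y+3\varepsilon$ and $y+6\varepsilon$.

In the MDP $\mathcal M_0$, action $1$ has value $y+3\varepsilon$ at every state $s\ne0$, and all other actions have value $y$. For each of the $k=(S-1)(A-1)\ge SA/4$ pairs $i=(s,a)$ with $s\ne0$ and $a\ne1$, obtain $\mathcal M_i$ by giving that pair the value $y+6\varepsilon$. Let $E_i$ be the event that the output is correct for $\mathcal M_i$, and define $E_0$ likewise. These $k+1$ events are disjoint. Indeed, any two of the MDPs have optimal values that differ by $3\varepsilon$ at some state, and they share no $\varepsilon$-optimal policy.

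Let $p$ and $p'$ be the exit probabilities of the pair $i$ in $\mathcal M_0$ and $\mathcal M_i$. By \eqref{eq:p}, $|\log(p/p')|\le78\varepsilon/h<1$. The binary relative entropy satisfies $\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))$, so
\[
 \max\{\mathrm{kl}(p,p'),\,\mathrm{kl}(p',p)\}\lesssim\frac1{HM}\cdot\frac{\varepsilon^2}{h^2}=\frac1N.
\]
Let $n_i$ be the number of queries of $i$. The change-of-measure inequality \citep[Lemma~1]{kaufmann2016} states that, for a learner that stops almost surely and any event $E$ determined when it stops,
\[
 \E_0[n_i]\,\mathrm{kl}(p,p')\ge\mathrm{kl}\bigl(\Prob_0(E),\Prob_i(E)\bigr),\qquad
 \E_i[n_i]\,\mathrm{kl}(p',p)\ge\mathrm{kl}\bigl(\Prob_i(E),\Prob_0(E)\bigr).
\]
For $q\ge\frac34$ and $q'\le\frac14$ we have $\mathrm{kl}(q,q')\ge q\log(1/q')-\log2\ge\frac14\log(1/q')$. The first inequality with $E=E_0$ therefore gives $\E_0[n_i]\gtrsim N\log(1/\delta)$. Summing over $i$ proves the first claim.

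Now let the $n_i$ be fixed. By disjointness, $\sum_{i\ne0}\Prob_0(E_i)\le\delta$. So at least $k/2$ pairs have $\Prob_0(E_i)\le\min\{\delta,2\delta/k\}$. For each of them, the second inequality with $E=E_i$ gives $n_i\gtrsim N\log(SA/\delta)$.
\end{proof}

\paragraph{The exact rate.}
A learner that stores its samples can match the second bound of Theorem~\ref{thm:lower} up to a constant. Draw $n$ samples from every pair, and let $\widehat T$ be the operator $T_\beta$ of the empirical MDP. Let $\widehat Q$, $\widehat V$ and $\pi$ be its optimal action values, its optimal state values and a greedy policy. This is the plug-in method studied by \citet{mortensen2025} and \citet{bahrami2026}.

\begin{theorem}\label{thm:plugin}
Let $\beta\in\reals$, $\varepsilon\in(0,h]$ and $\delta\in(0,1)$. If $n\ge4CN\log(6SA/\delta)$, then both goals in \eqref{eq:goal} hold with probability at least $1-\delta$.
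\end{theorem}

In the range of Theorem~\ref{thm:lower}, the minimax number of non-adaptive queries is therefore $\Theta(SAN\log(SA/\delta))$, for values and for policies, with constants that do not depend on $\beta$. The case $\beta=0$ is due to \citet{zurek2026}. For policies we use the device of pinning one state \citep{agarwal2020}, together with the observation of \citet{zurek2026} that monotonicity of the resulting scalar residual avoids a covering argument.

\begin{proof}
We apply Lemma~\ref{lem:bracket} with $\theta=\beta$, $\eta=\varepsilon$, $\zeta=\varepsilon/(4H)$ and $\iota=\log(6SA/\delta)$. Then $Mh^2/(\eta\zeta)=4N$ and $H\zeta+2Hh\kappa=3\varepsilon/8$. For any table $v\in[0,H]^S$ that is independent of the samples of $(s,a)$, with probability at least $1-2e^{-\iota}$,
\begin{equation}\label{eq:plugin-bracket}
 T_{\beta-\kappa}v(s,a)-\zeta\le\widehat Tv(s,a)\le T_{\beta+\kappa}v(s,a)+\zeta.
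\end{equation}
We use this for three tables per pair, so the total failure probability is at most $\delta$.

Taking $v=V^*_{\beta+\kappa}$ gives $\widehat TV^*_{\beta+\kappa}\le Q^*_{\beta+\kappa}+\zeta$. By \eqref{eq:comparison}, $\widehat V\le V^*_{\beta+\kappa}+H\zeta$, and so $\widehat Q=\widehat T\widehat V\le Q^*_{\beta+\kappa}+H\zeta$. Taking $v=V^*_{\beta-\kappa}$ gives $\widehat Q\ge Q^*_{\beta-\kappa}-H\zeta$ in the same way. By Lemma~\ref{lem:mdp}, $\|\widehat Q-Q^*_\beta\|_\infty\le3\varepsilon/8$.

For the policy, fix $(s,a)$. For $x\in[0,H]$, let $U_x\in[0,H]^S$ be the unique table that equals $x$ at $s$ and satisfies the empirical optimality equation at all other states. It does not depend on the samples drawn at $s$. By contraction, $\|U_x-U_{x'}\|_\infty\le|x-x'|$. Moreover $U_{\hat x}=\widehat V$ for $\hat x=\widehat V(s)$. The functions
\[
 f(x)=T_{\beta+\kappa}U_x(s,a)+\zeta-x,\qquad \hat f(x)=\widehat TU_x(s,a)-x
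\]
are continuous and strictly decreasing, since their first terms are $\gamma$-Lipschitz. Also $f(0)>0$. Let $x^+$ be the largest point of $[0,H]$ with $f(x^+)\ge0$. The table $U_{x^+}$ is independent of the samples of $(s,a)$, so \eqref{eq:plugin-bracket} gives $\hat f(x^+)\le f(x^+)$.

Suppose that $\pi(s)=a$, so that $\hat f(\hat x)=0$. Then $\hat x\le x^+$: either $x^+=H$, or $\hat f(x^+)\le f(x^+)=0$. Hence $f(\hat x)\ge0$. We have shown that
\[
 \widehat V(s)\le T_{\beta+\kappa}\widehat V(s,\pi(s))+\zeta\qquad\text{for every }s.
\]
By \eqref{eq:comparison} and Lemma~\ref{lem:mdp}, $\widehat V\le V^\pi_{\beta+\kappa}+H\zeta\le V^\pi_\beta+3\varepsilon/8$. Since $\widehat V\ge V^*_\beta-3\varepsilon/8$, the policy is $\varepsilon$-optimal.
\end{proof}

\paragraph{Gaussian targets.}
Let $X$ be Gaussian with mean $\mu$ and precision $\rho$, so that $F:=F_\beta(X)=\mu+\beta/(2\rho)$. The expected update of \eqref{eq:sigmoid} is $\alpha J(v)$, where $J(v)=2\,\E[\sigma_\beta(X-v)(X-v)]$. \citet{deletang2021} showed that $J(v)$ has the sign of $F-v$, and conjectured that $|J(v)|\le2|F-v|$. Their proof uses a reflection, and a second reflection settles the conjecture.

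\begin{proposition}\label{prop:gauss}
For every $v\ne F$,
\[
 0<\frac{J(v)}{F-v}\le2\,\E\,\sigma_\beta(X-v)<2.
\]
If \eqref{eq:sigmoid} is run on independent copies of $X$, with deterministic rates $\alpha_t>0$ such that $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$, then $v_t\to F$ almost surely from every starting point.
\end{proposition}

\begin{proof}
Put $d=F-v$. Multiply the density of $X-v$ by $\sigma_\beta(y)=e^{\beta y/2}/(2\cosh(\beta y/2))$ and complete the square. This shows that $J(v)$ equals $2\,\E\sigma_\beta(X-v)$ times the mean of the probability density
\[
 q(y)\propto\frac{e^{-\rho(y-d)^2/2}}{\cosh(\beta y/2)}.
\]
Let $d>0$; the case $d<0$ is symmetric. For $y>0$ we have $q(y)>q(-y)$, so the mean is positive. We also have $q(d+y)\le q(d-y)$, because $|d+y|\ge|d-y|$. So the mean is at most $d$, which proves the inequalities.

Let $Y_t=(v_t-F)^2$ and $c_t=2\alpha_tJ(v_t)(F-v_t)\ge0$. Expanding the square and using $\sigma_\beta\le1$ gives
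\[
 \E[Y_{t+1}\mid v_0,\dots,v_t]\le(1+8\alpha_t^2)\,Y_t+8\alpha_t^2\,\E(X-F)^2-c_t.
\]
For nonnegative adapted sequences obeying such a recursion with $\sum_t\alpha_t^2<\infty$, the theorem of \citet{robbins1971} states that, almost surely, $Y_t$ has a finite limit and $\sum_tc_t<\infty$. The function $J(v)(F-v)$ is continuous and positive away from $F$. A positive limit would therefore force $\sum_tc_t=\infty$, so the limit is zero.
\end{proof}

\section{Discussion}\label{sec:discussion}

\paragraph{Summary of contributions.}
Theorem~\ref{thm:main} gives a model-free rule that learns free-energy values and policies with no assumption on the shape of the target distribution. Theorem~\ref{thm:lower} shows that its leading term is optimal in $S$, $A$, $\gamma$, $\beta$ and $\varepsilon$, up to logarithms, even among model-based learners. With Theorem~\ref{thm:plugin}, the minimax rate for non-adaptive sampling is determined up to an absolute constant. Proposition~\ref{prop:gauss} supplies the convergence guarantee that was missing for the sigmoidal rule.

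\paragraph{Limitations.}
The three theorems concern finite MDPs with bounded rewards and access to a simulator. They do not address exploration along a single trajectory or function approximation, and we report no experiments. They cover accuracies up to order $\min\{H,1/|\beta|\}$; a much coarser estimate does not determine $e^{\beta V}$ even up to a constant factor. For adaptive sampling, the logarithm is located only between $\log(1/\delta)$ and $\log(SA/\delta)$.

The model-free bound contains an additive $H^2$. It matters only when both $|\beta|\Lambda<\log H$ and $\varepsilon>h\sqrt{M/H}$, and in that range we prove optimality only for the plug-in method. At $\beta=0$ the same term appears in \citet{jin2024}, and a recent preprint removes it using $O(SA\log H)$ memory \citep{modelfree2026}. We do not know whether that method extends to $\beta\ne0$.

\paragraph{Conclusions.}
As long as $|\beta|\lesssim1/H$, risk-sensitivity changes the cost of learning by only a constant factor. Beyond that point it multiplies the risk-neutral cost $H^3/\varepsilon^2$ by $e^{|\beta|\Lambda}/(\beta H)^2$. No learner avoids this factor, and a model-free learner with slightly increased risk aversion attains it.

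\end{document}
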